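# Can Normalizing Constants Replace the Max? A Cube-Root Barrier for Median Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max median variational Bayes splits a sample into $m$ subsets of size $n$ and solves a min-max problem in which the local normalizing constants cancel. We ask whether better constants, or better local losses, would allow one simply to minimize a median. We consider smooth, correctly specified models of fixed dimension $d$, uncontaminated data, and procedures that apply the same rule to every subset. The error is that of the worst minimizer, at a parameter drawn from an $n^{-1/2}$-neighborhood.

For $d\ge3$ and $m\le n^{3/2}$, every choice of constants and variational family leaves the posterior mean with an error of order at least $n^{-1/2}m^{-1/3}$, provided the posterior has spread $O(n^{-1/2})$. Finite-valued local latent variables are allowed, and the result holds for $d=2$ up to logarithms. For $d\ge2$, we further show that minimizing the median of arbitrary continuous quasi-convex local losses gives an error of at least $n^{-1/2}m^{-1/3-\epsilon}$, for every $\epsilon>0$. In the Gaussian location model the exponent $1/3$ is attained, while the min-max method has the full-sample rate $(mn)^{-1/2}$. The barrier fails when $d=1$, and for unrestricted losses.

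## 1 Introduction

Variational Bayes (VB) replaces posterior sampling by the minimization of a Kullback–Leibler (KL) divergence over a tractable family (Blei et al., 2017). Like the posterior it approximates, the result can be ruined by a few outliers. A common remedy is to split the $N=mn$ observations into $m$ subsets and combine the local posteriors through some kind of median (Minsker et al., 2017; Madrid Padilla et al., 2025).

Yan et al. (2025) put the median inside the variational objective. They observe that minimizing the median KL divergence differs from maximizing the median evidence lower bound (ELBO), because each local posterior has its own normalizing constant. They cancel these constants with a min-max formulation, following earlier work on robust risk minimization (Audibert and Catoni, 2011; Lecué and Lerasle, 2020; Lugosi and Mendelson, 2020). Their estimator has nearly the rate $N^{-1/2}$ when $m=O(\sqrt n)$. Direct minimization of the median does worse in their simulations, and their Remark 3 leaves its rate open.

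Existing results on direct minimization concern particular criteria. Least median of squares and related estimators have cube-root rates (Rousseeuw, 1984; Kim and Pollard, 1990; Davies, 1992). Lecué et al. (2020) give upper bounds for the minimizer of a median-of-means risk. When the median is smoothed, Minsker (2020) shows that the direct and min-max estimators both have rate $N^{-1/2}$, and leaves the exact median open. None of these results excludes a different direct median criterion with the full rate.

The observation of Yan et al. (2025) suggests looking for one. Since the constants change the answer, they are a design parameter, and each subset could compute its constant from its own data in any way it likes. In the one-dimensional Gaussian model this works: a suitable choice gives the full rate with no inner maximization. *Can some choice of constants, or some other local loss, do the same in higher dimension?*

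We show that no choice of constants can, and neither can any continuous quasi-convex loss. The reason is a shortage of information. Measure the parameter in units of $n^{-1/2}$. In a typical window of width $r$, only about $mr$ subsets can change sides of the median. The others enter through a single count, which is informative about one direction only. In a second direction the available Fisher information is about $mr$, so resolving distance $r$ requires $mr^3\gtrsim1$.

Our contribution has three parts.

1. For arbitrary normalizing constants we prove the lower bound $n^{-1/2}m^{-1/3}$, when $d\ge3$, $m\le n^{3/2}$ and the posterior has spread $O(n^{-1/2})$. A logarithm is lost when $d=2$ (Theorem 1).
2. We quantify the value of prior localization. If the parameter is known to within $\rho n^{-1/2}$, the bound becomes $n^{-1/2}(\rho/m)^{1/3}$ in the range covered by Theorem 1. This rate is attained in the Gaussian model (Proposition 2).
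3. Up to a factor $m^{-\epsilon}$, the same barrier holds for all continuous quasi-convex local losses when $d\ge2$, with no relation required between $m$ and $n$ (Theorem 3).

To our knowledge, these are the first lower bounds that hold uniformly over such classes of median criteria.

### 1.1 Paper Organization and Notations

Section 2 defines the procedures. Section 3 treats normalizing constants, Section 4 treats general losses, and Section 5 concludes. The proofs are in the Appendix.

We take $m=2k-1$ odd and let $m\to\infty$ with $d$ fixed. Fix an interior point $\theta_0$ of $\Theta\subset\mathbb R^d$ and write the true parameter as $\theta_0+h/\sqrt n$. One subset has law $P_h$ and expectation $E_h$; for the whole sample we write $\mathbb P_h$ and $\mathbb E_h$. A subset may include an independent random variable, so local rules may be randomized. The symbol $\operatorname{Ave}_h$ denotes the uniform average over $h\in[-\rho,\rho]^d$, where $\rho\le1$ may depend on $m$. For a distribution $F$ with mean $\mu_F$, put $f_F=\sqrt n(\mu_F-\theta_0)$. Constants $C$ may change from line to line.

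## 2 Direct Median Variational Bayes

### 2.1 Preliminaries of Variational Bayes

Let $X_1,\dots,X_N$ be i.i.d. with density $p(x\mid\theta)=\sum_{s\in\mathcal S}p(x,s\mid\theta)$, where $\mathcal S$ is finite. Models without local latent variables have $|\mathcal S|=1$. Put $\ell=\log p(x\mid\theta)$ and $\ell_s=\log p(x,s\mid\theta)$. The $j$th subset $\mathbb X_j$ has index set $\mathcal H_j$ and log-likelihood $L_j(\theta)$.

Let $\pi$ be the prior and $F$ a variational distribution for $\theta$. After maximization over the latent factors, the local ELBO is $\mathcal E_j(F)-\mathrm{KL}(F\|\pi)$, where
$$
\mathcal E_j(F)=\sum_{i\in\mathcal H_j}\psi(F,X_i),\qquad
\psi(F,x)=\log\sum_{s\in\mathcal S}\exp\Big\{\int\ell_s(\theta,x)\,dF(\theta)\Big\}.
$$
Without latent variables, the $m$-powered local posterior $\widetilde P_j\propto\pi e^{mL_j}$ satisfies
$$
\frac1m\mathrm{KL}(F\|\widetilde P_j)=\frac1m\mathrm{KL}(F\|\pi)-\mathcal E_j(F)+\frac1m\log\int\pi e^{mL_j}.
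$$

### 2.2 Normalized Median Aggregation of Distributions

Let $\mathcal Q$ be any family of distributions on $\Theta$ with finite third moments. Let $R:\mathcal Q\to\mathbb R$ be nonrandom, and let $c$ be any real measurable function of one subset. We study the minimizers over $\mathcal Q$ of
$$
\Phi(F)=R(F)+\operatorname*{med}_{1\le j\le m}\{c(\mathbb X_j)-\mathcal E_j(F)\}.\tag{1}
$$
The triple $(\mathcal Q,R,c)$ may depend on $m,n,\rho$ and $\theta_0$. Three choices of $c$ are natural.

- The *evidence normalization* $c(\mathbb X_j)=m^{-1}\log\int\pi e^{mL_j}$ gives the median KL divergence.
- The choice $c=0$ gives the median ELBO.
- The *reference normalization* $c(\mathbb X_j)=L_j(\theta_0)$ gives a median of log-likelihood ratios, as in Minsker and Yao (2025) but with the exact median.

The prior and the power $m$ enter through $R$. Rescaling the output about its mean, as in the two-stage method of Yan et al. (2025), does not change $f_F$.

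In contrast, the min-max method solves
$$
\min_{F\in\mathcal Q}\max_{G\in\mathcal Q}\Big[R(F)-R(G)+\operatorname*{med}_j\{\mathcal E_j(G)-\mathcal E_j(F)\}\Big].\tag{2}
$$

**Remark 1.** We judge (1) by its worst minimizer, since otherwise a tie-breaking rule could encode an arbitrary estimator. We average over $h$ because a direct median can have the full rate at an isolated point; see Proposition 2(b) with $h=0$. Events defined by minimization over $\mathcal Q$ are assumed measurable. This holds, after completion, for Borel-parametrized families and criteria.

## 3 Theory of Direct Median Variational Bayes

We use two conditions. Moments are taken under $\theta_0$.

**Condition 1.** The set $\Theta$ is convex and each $\ell_s$ is three times continuously differentiable in $\theta$. A function $b(x)\ge1$ with finite moments of all orders bounds $|\nabla\ell_s(\theta_0,x)|$, $\|\nabla^2\ell_s(\theta_0,x)\|$ and $\sup_\Theta\|\nabla^3\ell_s(\theta,x)\|$ for every $s$.

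**Condition 2.** The Fisher information at $\theta_0$ is nonsingular. For some neighborhood $\Theta_0$ of $\theta_0$, the function
$$b_0(x)=|\nabla\ell(\theta_0,x)|+\sup_{\theta\in\Theta_0}\|\nabla^2\ell(\theta,x)\|$$
has a finite exponential moment.

These conditions cover Gaussian location models and unit-variance Gaussian mixtures with known weights and distinct means. They also cover logistic regression and known-variance linear regression with nondegenerate sub-Gaussian design.

Fix $\kappa<\infty$. Let $\mathcal A(h,\delta)$ be the event that (1) has a minimizer and that every minimizer $F$ satisfies $|f_F-h|\le\delta$ and
$$
\int|\theta-\mu_F|^3\,dF(\theta)\le\kappa n^{-3/2}.\tag{3}
$$
Requirement (3) asks only that $F$ be as concentrated, up to a constant, as the posterior of a single subset.

**Theorem 1.** *Let $d\ge2$ and suppose Conditions 1 and 2 hold. Put $\lambda_m=\log m$ if $d=2$ and $\lambda_m=1$ if $d\ge3$. Assume $\rho\sqrt m/\lambda_m\to\infty$ and $m\lambda_m\le\rho n^{3/2}$, and set*
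$$
\delta_m=\Big(\frac{\rho}{m\lambda_m}\Big)^{1/3}.
$$
*There is a constant $C$, depending only on the model, $\theta_0$ and $\kappa$, such that for every $\epsilon\in(0,1/4]$ and every sequence of triples $(\mathcal Q,R,c)$,*
$$
\limsup_{m\to\infty}\ \operatorname{Ave}_h\,\mathbb P_h\{\mathcal A(h,\epsilon\delta_m)\}\le C\sqrt\epsilon .
$$

For $\rho=1$ and $d\ge3$, the posterior mean is therefore no more accurate, in order, than an efficient estimator based on $nm^{2/3}$ observations. Moreover $m^{-1/2}=o(\delta_m)$ throughout the range of the theorem. Hence, if the minimizer is unique and satisfies (3), credible balls of radius $O(N^{-1/2})$ about its mean have average coverage tending to zero.

### 3.1 Rates Attained in the Gaussian Model

Let $X_i\sim\mathcal N(\theta,I_d)$. Take a flat prior, so that $R$ is $1/m$ times the negative entropy, and let $\mathcal Q$ be the factorized Gaussian family. Write $Z_j=\sqrt n(\bar X_j-\theta_0)$, where $\bar X_j$ is the $j$th subset mean.

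**Proposition 2.** *Every solution $\widehat F$ of (1) or (2) in this model has covariance $I_d/N$. The following bounds hold uniformly over $n\ge1$, $h\in[-1,1]^d$ and the solutions.*

*(a) With the evidence normalization, $|f_{\widehat F}-h|=O_{\mathbb P}(m^{-1/3})$.*

*(b) With the reference normalization, $|f_{\widehat F}-h|=O_{\mathbb P}\{(|h|/m)^{1/3}+m^{-1/2}\}$. If $d=1$, then $f_{\widehat F}=\operatorname{med}_jZ_j$, whose error is $O_{\mathbb P}(m^{-1/2})$.*

*(c) For the min-max method, $|f_{\widehat F}-h|=O_{\mathbb P}(m^{-1/2})$.*

Part (a) is the classical least median of squares rate, and part (c) is known in greater generality (Lecué and Lerasle, 2020). We include short proofs for comparison.

For $d\ge3$, part (b) shows that Theorem 1 has the correct order for every admissible $\rho$. Part (a) shows that the evidence normalization is already rate-optimal when $\rho=1$. The bound $(\rho/m)^{1/3}$ reaches $m^{-1/2}$ only at $\rho\asymp m^{-1/2}$, that is, when the parameter is already known to full-sample accuracy.

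## 4 Direct Medians with General Local Losses

We now drop the likelihood form of the loss. Let $g(f,x)$ be measurable in $x$ and defined for $f$ in a set containing $\mathcal D=[-2,2]^d$. Consider the estimators $\theta_0+\widehat f/\sqrt n$ with
$$
\widehat f\in\operatorname*{argmin}_f\ \operatorname*{med}_{1\le j\le m}g(f,\mathbb X_j).\tag{4}
$$
The loss may depend on $m,n,\rho$ and $\theta_0$. Recall that a function is quasi-convex if its sublevel sets are convex.

**Condition 3.** For $h\in\mathcal D$, the laws $P_h$ have positive densities $p_h$ that are twice continuously differentiable in $h$. For a constant $C_0$ independent of $h$, $m$ and $n$,
$$
E_h\exp(|\nabla\log p_h|/C_0)\le2,\qquad\int\|\nabla^2p_h\|\le C_0 .
$$

Conditions 1 and 2 imply Condition 3 for large $n$, by the proof of Lemma 4. In the Gaussian location model it holds for every $n\ge1$.

**Theorem 3.** *Let $d\ge2$ and $m^{-1/2}\le\rho\le1$, and suppose Condition 3 holds. Suppose that $g(\cdot,x)$ is continuous and quasi-convex on $\mathcal D$ for every $x$. Then, for every $\epsilon>0$,*
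$$
\operatorname{Ave}_h\,\mathbb P_h\Big\{\text{(4) has a solution, and every solution has }|\widehat f-h|\le m^{-\epsilon}(\rho/m)^{1/3}\Big\}\longrightarrow0 .
$$

The theorem assumes no equivariance, differentiability of the loss, or consistency. The estimators in Proposition 2(a) and (b) come from convex losses, so the exponent $1/3$ is sharp. The dependence on $\rho$ is also sharp, up to the factor $m^{-\epsilon}$.

**Example 1.** Under Condition 3, the theorem covers the median-of-means minimizer of Lecué et al. (2020) for every convex loss in $d\ge2$ parameters. It covers the median of any convex distance from local estimators. For log-concave likelihoods and priors, it also covers the posterior mode of Minsker and Yao (2025) when their smooth aggregator is replaced by the exact median.

**Example 2.** Some restriction on the losses is necessary. In the Gaussian model, give each subset a *symbol* consisting of $Z_j$, rounded to a grid of mesh $1/m$ in $[-m,m]^d$, and a uniform random label in $\{1,\dots,m^3\}$. For each set $\sigma$ of $k$ symbols, choose a point $f_\sigma$ within $1/m$ of the average of its grid points, with all $f_\sigma$ distinct. Let $t_\sigma$ be the sum of its labels, and put
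$$
g(f,x)=\min\Big\{m^5,\ \min_{\sigma\ni\,\mathrm{symbol}(x)}\big(t_\sigma+\Lambda|f-f_\sigma|\big)\Big\}.
$$
Take $\Lambda$ so large that the regions $\{t_\sigma+\Lambda|f-f_\sigma|<m^5\}$ are disjoint. The observed labels are distinct with probability tending to one. The unique solution of (4) is then $f_\sigma$ for the $k$ subsets with the smallest labels, and its error is $O_{\mathbb P}(m^{-1/2})$.

**Remark 2.** Merkl and Mohammadi (2007) prove cube-root lower bounds for threshold estimation, where no estimator can do better. Here the model is regular, and the information is lost by the criterion. Smoothed medians and geometric medians of local estimators are not of the form (4), and our bounds do not apply to them.

**Remark 3.** The proofs borrow several ideas. The averaging step for Theorem 1 adapts the Fourier method for projections of measures (Kaufman, 1968). Theorem 3 uses the Helly property of quasi-convex programs (Amenta et al., 1999), sample compression (Littlestone and Warmuth, 1986), and the replace-one identity of stability theory (Bousquet and Elisseeff, 2002). Bounding total influence by the deviation of a count is in the spirit of Kane (2014).

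## 5 Concluding Remarks

The inner maximization in (2) does more than cancel inconvenient constants. In two or more dimensions, and under our conditions, no choice of those constants reproduces its rate, and neither does any continuous quasi-convex local loss.

Several questions remain. We do not know whether the logarithm for $d=2$ in Theorem 1, or the factor $m^{-\epsilon}$ in Theorem 3, can be removed. Our matching upper bounds are proved only in the Gaussian location model. We have also not treated procedures that assign different rules to different subsets.

## Appendix A. Proof of Theorem 1

We omit the index $j$ for a generic subset. Put $p_h=dP_h/dP_0$ and $Z=n^{-1/2}\sum_i\nabla\ell(\theta_0,X_i)$. The assumptions force $n\to\infty$.

**Lemma 4.** *There are a nonrandom functional $R_1$ and a statistic $M\ge1$ of one subset, with $\limsup_nE_0M^q<\infty$ for every $q$, such that the following hold for large $n$.*

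*(i) For $h\in[-2,2]^d$, we have $M^{-1}\le p_h\le M$ and $|\nabla p_h|+\|\nabla^2p_h\|+|\nabla p_h|^2/p_h\le M$.*

*(ii) If $y\in[-1,1]^d$, $n^{-1/2}\le\delta\le1$, $|f_F-y|\le\delta$ and $F$ satisfies (3), then*
$$|\mathcal E(F)-L(\theta_0)-y^\top Z-R_1(F)|\le\delta M .$$

*Proof.* Let $B=1+|Z|+n^{-1}\sum_ib_0(X_i)$. The score is centered and $b_0$ has an exponential moment, so $\limsup_nE_0e^{qB}<\infty$ for every $q$. The function $\log p_h$ and its first two derivatives are bounded by $CB$. This gives (i) for any $M\ge Ce^{CB}$.

For (ii), let $\gamma_s=p(s\mid x,\theta_0)$ and $u_s=\int\ell_s\,dF-\ell_s(\theta_0,x)$. Taylor's theorem and (3) give
$$
u_s=n^{-1/2}f_F^\top\nabla\ell_s+(2n)^{-1}\operatorname{tr}(V_F\nabla^2\ell_s)+O(bn^{-3/2}),
$$
where the derivatives are at $\theta_0$ and $V_F=n\int(\theta-\theta_0)(\theta-\theta_0)^\top dF$ is bounded. Also,
$$
\psi(F,x)-\ell(\theta_0,x)=\log\sum_s\gamma_se^{u_s}=E_\gamma u+\tfrac12\operatorname{Var}_\gamma u+O(\max_s|u_s|^3).
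$$
Since $\sum_s\gamma_s\nabla\ell_s=\nabla\ell$, this equals
$$
n^{-1/2}f_F^\top\nabla\ell+n^{-1}A_F^\top\Psi(x)+O(b^3n^{-3/2}).
$$
Here $A_F$ is a bounded nonrandom vector, and $\Psi$ lists the entries of $E_\gamma\nabla^2\ell_s$ and $\operatorname{Cov}_\gamma\nabla\ell_s$.

Sum over the subset and put $R_1(F)=A_F^\top E\Psi$. The error in (ii) is at most $\delta|Z|+Cn^{-1/2}W$, where
$$
W=\Big|n^{-1/2}\sum_i\{\Psi(X_i)-E\Psi\}\Big|+n^{-1}\sum_ib(X_i)^3
$$
has bounded moments of every order. Take $M=Ce^{CB}+CW$. ∎

Write $\delta=\delta_m$, $r=\sqrt\epsilon\,\delta$ and $a_m=\lambda_m\delta/\rho$. The assumptions give
$$
\delta\ge n^{-1/2},\qquad m\delta^2a_m=1,\qquad\max(\delta,m^{-1/3})\le a_m\to0 .
$$
For $y\in[-\rho,\rho]^d$, define
$$
Y_y=c(\mathbb X)-L(\theta_0)-y^\top Z,\qquad
a(y)=a_m+\sup_\tau E_0\big[M^5;\,|Y_y-\tau|<\delta\big].
$$

**Step 1: few subsets lie near any level.** We claim that
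$$
\operatorname{Ave}_y\,a(y)\le Ca_m.\tag{5}
$$
We use two inequalities of Esseen (1968). A finite measure $\nu$ on $\mathbb R$ gives mass at most $C\delta\int_{|t|\le1/\delta}|\widehat\nu(t)|\,dt$ to any interval of length $2\delta$. A sum of $n$ i.i.d. vectors in $\mathbb R^d$ with nonsingular covariance lies in any given unit ball with probability at most $Cn^{-d/2}$.

The second inequality gives $\sup_zP_0(|Z-z|\le u)\le Cu^d$ for $u\ge n^{-1/2}$. Hence
$$
\sup_zE_0e^{-\sigma^2|Z-z|^2/2}\le C(1+\sigma)^{-d},\qquad0\le\sigma\le\sqrt n .
$$
Let $\widehat\nu_y(t)=E_0[M^5e^{itY_y}]$, and let primes denote an independent copy. The uniform density on the cube is at most a constant times the $\mathcal N(0,\rho^2I_d)$ density. Thus, for $|t|\le1/\delta$,
$$
\operatorname{Ave}_y|\widehat\nu_y(t)|^2\le CE_0\big[M^5M'^5e^{-t^2\rho^2|Z-Z'|^2/2}\big]\le C(1+|t|\rho)^{-d}.
$$
The last step uses $2M^5M'^5\le M^{10}+M'^{10}$. The function $c$ has dropped out, because it contributes only a phase. Now (5) follows from the first Esseen inequality, Cauchy–Schwarz, and
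$$\delta\int_0^{1/\delta}(1+t\rho)^{-d/2}dt\le Ca_m .$$

**Step 2: classification of the subsets.** Fix $y$ with $a=a(y)\le a_0$, where $a_0$ is a small constant. By (5), the other $y$ form a vanishing fraction of the cube. Write $Y=Y_y$ and $w=\delta M$. Splitting according to $2^i\le M<2^{i+1}$ gives, for every $\tau$,
$$
E_0[M^3;\,|Y-\tau|\le w]\le C\sum_{i\ge0}2^{-2i}2^ia\le Ca.\tag{6}
$$
Let $\eta=m^{-2/5}$. For $z$ in the ball $B(y,r)$, choose quantiles $\tau_\pm$ such that
$$
P_z(Y+w<\tau_+)\le\tfrac12+\eta\le P_z(Y+w\le\tau_+),
$$
$$
P_z(Y-w>\tau_-)\le\tfrac12+\eta\le P_z(Y-w\ge\tau_-).
$$
The two events on the right intersect, so $\tau_-<\tau_+$. Call a subset *low* if $Y+w<\tau_-$, *high* if $Y-w>\tau_+$, and *active* otherwise. We claim that
$$
E_0[M;\text{active}]\le Ca.\tag{7}
$$
An active subset satisfies $|Y-\tau_-|\le w$ or $|Y-\tau_+|\le w$, or else lies in
$$D=\{\tau_-<Y-w,\ Y+w<\tau_+\}.$$
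The first two cases are covered by (6).

Put $u=(\tau_+-\tau_-)/(2\delta)$, so that $M<u$ on $D$. On the event $\{Y-w\le\tau_-,\ Y+w\ge\tau_+\}$ we have $M\ge u$ and $|Y-\tau_+|\le w$. By inclusion–exclusion, $p_z\le M$ and (6),
$$
P_z(D)\le2\eta+P_z(Y-w\le\tau_-,\ Y+w\ge\tau_+)\le2\eta+Ca/u^2 .
$$
Take $u_0=m^{1/30}$ and use $M\le M^2p_z$. Then
$$
E_0[M;D]\le E_0[M;M>u_0]+\min(u,u_0)^2P_z(D)\le Cm^{-1/3}+Ca .
$$
This proves (7).

The low and high classes each have $P_z$-probability at most $1/2$. By (7) and $r\le a$, each therefore has $P_h$-probability $1/2+O(a)$ for all $h\in B(y,r)$.

**Step 3: a direction with little information.** Let $\mathsf L_z$ be the low class defined at $z$. Since $d\ge2$, there is a unit vector $v$ orthogonal to $\nabla_hP_h(\mathsf L_y)|_{h=y}$.

The sets $\mathsf L_z$ and $\mathsf L_y$ are sublevel sets of $Y+w$, so they are nested and $P_y(\mathsf L_z\triangle\mathsf L_y)\le Ca$. Cauchy–Schwarz and Lemma 4(i) then give
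$$
|\partial_vP_h(\mathsf L_z)|\le C\sqrt a+Cr\le C\sqrt a,\qquad h\in B(y,r).
$$
By (7), the same bound holds for the high class.

Define the *reduced data* at $z$ by keeping each active subset and recording only the class of every other subset. One reduced observation has Fisher information in direction $v$ at most
$$
E_0[M;\text{active}]+\frac{\{\partial_vP_h(\text{low})\}^2}{P_h(\text{low})}+\frac{\{\partial_vP_h(\text{high})\}^2}{P_h(\text{high})}\le Ca .
$$
Therefore every event $E$ determined by the reduced data satisfies
$$
|\mathbb P_{z+tv}(E)-\mathbb P_z(E)|\le Cr\sqrt{ma},\qquad z+tv\in B(y,r).\tag{8}
$$

**Step 4: the reduced data determine the estimator.** Let $\Omega$ be the event that at least $k$ subsets have $Y+w\le\tau_+$ and at least $k$ have $Y-w\ge\tau_-$. It is determined by the reduced data, and $\mathbb P_z(\Omega^c)\le2e^{-2m\eta^2}$.

Let $\mathcal Q_y$ consist of the $F\in\mathcal Q$ that satisfy (3) and $|f_F-y|\le\delta$. For such $F$, Lemma 4(ii) places $c(\mathbb X_j)-\mathcal E_j(F)+R_1(F)$ within $w_j$ of $Y_j$. On $\Omega$, the median of these numbers lies in $[\tau_-,\tau_+]$. It is unchanged if the low values are replaced by $-\infty$ and the high values by $+\infty$. Thus, on $\Omega$, the reduced data determine $\Phi$ on all of $\mathcal Q_y$.

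Let $E(h)$ be the event that $\Omega$ holds, that $\Phi$ has a minimizer over $\mathcal Q_y$, and that all such minimizers satisfy $|f_F-h|\le\epsilon\delta$. Since $r+\epsilon\delta\le\delta$, we have $\mathcal A(h,\epsilon\delta)\cap\Omega\subset E(h)$ for $h\in B(y,r)$.

Write $h=z+tv$ with $z-y\perp v$. By (8),
$$
\mathbb P_h\{\mathcal A(h,\epsilon\delta)\}\le\mathbb P_z\{E(z+tv)\}+Cr\sqrt{ma}+o(1).
$$
For each outcome, the set of $t$ for which $E(z+tv)$ occurs has length at most $2\epsilon\delta$. The average of the left side over $B(y,r)$ is therefore at most
$$
C\epsilon\delta/r+Cr\sqrt{ma(y)}+o(1).
$$
Now average over $y$. By (5) and $m\delta^2a_m=1$, the result is at most $C\sqrt\epsilon+o(1)$. The law of $h$ under this two-stage average is within $Cr/\rho=o(1)$ of the uniform law in total variation. ∎

## Appendix B. Proof of Proposition 2

Write $Z_j=h+\xi_j$, with $\xi_j$ standard normal. If $F$ has covariance $\Sigma_F$, then
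$$
-\mathcal E_j(F)=\tfrac12|f_F-Z_j|^2+\tfrac n2\operatorname{tr}\Sigma_F-\max_\theta L_j(\theta).
$$
Mean and covariance separate in both (1) and (2), and the optimal covariance is $I_d/N$. Put $\widehat f=f_{\widehat F}$ and $u=\widehat f-h$.

Let $\gamma$ be the standard normal law, $\gamma_m$ the empirical law of the $\xi_j$, and $\Delta=\gamma_m-\gamma$. We use the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1). If a family of balls or halfspaces agree outside a fixed set of $\gamma$-measure $b$, then
$$
\mathbb E\sup_{A,A'}|\Delta(A)-\Delta(A')|\le C\sqrt{b/m}.\tag{9}
$$
Let $\omega(f)=\operatorname{med}_jf^\top\xi_j$. Applying (9) to all halfspaces shows that $\omega^*=\sup_{|e|=1}|\omega(e)|=O_{\mathbb P}(m^{-1/2})$.

**(a)** The estimator minimizes $\operatorname{med}_j|f-Z_j|$. Let $t=\operatorname{med}_j|\xi_j|$. We may assume that $t$ is within $Tm^{-1/2}$ of the population median, where $T$ is a large constant.

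Optimality gives $\gamma_m B(u,t)\ge k/m=\gamma_mB(0,t)$. The two balls intersect, so $u$ is bounded. On bounded sets, $\gamma B(0,t)-\gamma B(u,t)\ge|u|^2/C$. Hence
$$|u|^2\le C\{\Delta B(u,t)-\Delta B(0,t)\}.$$
For $b\ge m^{-1/2}$, (9) and Markov's inequality bound the probability of $b/2<|u|\le b$ by $C_T(mb^3)^{-1/2}$. Summing over dyadic $b$ proves (a).

**(b)** The estimator minimizes $\frac12|f-h|^2-\omega(f)$. If $d=1$, then $\omega(f)=f\operatorname{med}_j\xi_j$, which gives the last claim. In general,
$$
\omega(\widehat f)\ge\omega(h)+|u|^2/2.\tag{10}
$$
On $\{\omega^*\le Tm^{-1/2}\}$ this implies $|u|^2/2\le Tm^{-1/2}(2|h|+|u|)$. If $|h|\le100Tm^{-1/2}$, we obtain $|u|\le C_Tm^{-1/2}$. Otherwise $\beta=|u|/|h|\le1/2$, and we consider
$$
A=\{x:h^\top x\ge\omega(h)\},\qquad A'=\{x:\widehat f^{\,\top}x\ge\omega(h)+|u|^2/2\}.
$$
By (10), $\gamma_m(A')\ge k/m=\gamma_m(A)$. The unit normals of these halfspaces differ by at most $2\beta$. Their standardized thresholds are at most $2Tm^{-1/2}$ in absolute value, and that of $A'$ exceeds that of $A$ by at least $|h|\beta^2/3-2T\beta m^{-1/2}$. Therefore
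$$
|h|\beta^2\le C\{\Delta(A')-\Delta(A)\}+C_T\beta m^{-1/2}.
$$
For $m^{-1/2}\le b\le1$, (9) bounds the probability of $b/2<\beta\le b$ by $C_T(m|h|^2b^3)^{-1/2}$. Summing over dyadic $b$ gives $\beta=O_{\mathbb P}\{(m|h|^2)^{-1/3}\}$, which is the claim.

**(c)** Maximizing along each line through $f$ shows that the inner value of (2) is, up to terms not involving $f$,
$$\tfrac12\max_{|e|=1}\{\omega(e)-e^\top(f-h)\}^2 .$$
Comparison with $f=h$ gives $|u|\le2\omega^*$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Reductions

We may assume $\epsilon<1/6$. On the event in the theorem, the solutions of (4) are exactly the minimizers over $\mathcal D$, so we restrict the losses to $\mathcal D$.

Add to each local loss an independent uniform variable on a short interval. By continuity and compactness, the perturbed minimizers approach the original set of minimizers as the interval shrinks. Choosing the interval for each $m$, it suffices to prove the theorem for the perturbed losses and the radius
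$$\delta=2m^{-\epsilon}(\rho/m)^{1/3}.$$
After the perturbation, $q_h(t,f)=P_h\{g(f,\mathbb X)\le t\}$ is jointly continuous. By Condition 3, both $P_h(A)$ and $\nabla P_h(A)$ are Lipschitz in $h$, uniformly in $A$.

Fix integers $L\ge2/\epsilon$ and $J\ge1$. Choose a multiple $K$ of $J$ with $K^L\asymp m^{\epsilon/2}(m\rho^2)^{1/3}$, and put
$$
\eta=K^{-L},\qquad r=2\rho\eta,\qquad a=2K^2\eta .
$$
Then $K\to\infty$ and $K^2=O(m^{\epsilon/2})$, and
$$
\eta\gtrsim m^{-5/12},\qquad\delta/r\to0,\qquad a\to0,\qquad mr^2a=O(m^{-\epsilon}).\tag{11}
$$

A *candidate* is a pair $\zeta=(t,f)\in\mathbb R\times\mathcal D$, with *level* $t$ and *location* $f$. Order candidates lexicographically. A subset $x$ *accepts* $\zeta$ if it lies in $S_\zeta=\{x:g(f,x)\le t\}$. Let $\mathsf N(A)$ be the number of observed subsets in $A$.

Let $\widehat\zeta=(\widehat t,\widehat f)$ be the first candidate with $\mathsf N(S_\zeta)\ge k$. Its location solves (4). For a nonempty index set $I$, let $\zeta(I)$ be the first candidate accepted by all subsets in $I$. Call $I$ *small* if $|I|\le2d+2$.

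**Lemma 5.** *(i) We have $\widehat\zeta=\zeta(I)$ for some small $I$.*

*(ii) Suppose that, for each small $I$, the set $A_I$ depends only on the subsets in $I$ and satisfies $P_h(A_I)\le\alpha$. Then*
$$
\mathbb E_h\max_I|\mathsf N(A_I)-mP_h(A_I)|\le C(\sqrt{m\alpha\log m}+\log m).
$$

*Proof.* Let $I_0$ index the subsets accepting $\widehat\zeta$, so that $\widehat\zeta=\zeta(I_0)$. The convex sets $\{f:g(f,\mathbb X_j)<\widehat t\}$, $j\in I_0$, have empty intersection. So do the convex sets $\{f\prec\widehat f:g(f,\mathbb X_j)\le\widehat t\}$, $j\in I_0$. In each family, Helly's theorem selects at most $d+1$ sets with empty intersection. Their indices together form $I$.

For (ii), condition on the subsets in $I$ and apply Bernstein's inequality to the others. Then take a union bound over the $O(m^{2d+2})$ small sets. ∎

Let $\mathcal G$ be the nonrandom compact set of candidates with
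$$
f\in[-\rho,\rho]^d,\qquad q_f(t,f)\ge\tfrac12-\eta,\qquad\max_{f'\in\mathcal D}q_f(t,f')\le\tfrac12+\eta .
$$
We claim that, uniformly in $h$,
$$
\mathbb P_h\big\{|\widehat f-h|\le\delta,\ \widehat f\in[-\rho,\rho]^d,\ \widehat\zeta\notin\mathcal G\big\}=o(1).\tag{12}
$$
Lemma 5 with $\alpha=1$ gives $q_h(\widehat t,\widehat f)\ge\frac12-\frac\eta2$ with probability $1-o(1)$. Next, choose $t_h$ with $\max_fq_h(t_h,f)=\frac12+\frac\eta2$. A maximizing candidate is accepted by a majority with probability $1-o(1)$, and then $\widehat t\le t_h$. Finally, replacing $q_h$ by $q_{\widehat f}$ costs at most $C\delta\le\eta/2$. This proves (12).

### C.2 Nearby candidates are accepted by almost the same subsets

Subdivide $[-\rho,\rho]^d$ repeatedly into $K^d$ closed cubes. Cubes of generation $l$ have side $2\rho K^{-l}$. Those of generation $L$, called *leaves*, have side $r$.

For a cube $V$ with center $h_V$, let $\mathcal G(V)$ be the set of candidates in $\mathcal G$ located in $V$. Call $V$ *occupied* if this set is nonempty, and in that case put
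$$
T(V)=\bigcup_{\zeta\in\mathcal G(V)}S_\zeta,\qquad e(V)=\sup_{\zeta\in\mathcal G(V)}P_{h_V}\{T(V)\setminus S_\zeta\}.
$$
The set $T(V)$ is measurable by compactness and continuity.

**Lemma 6.** *The occupied leaves $U$ with $e(U)>K^2\eta$ form a fraction at most $C_dL/J+o(1)$ of all leaves, where $C_d$ depends only on $d$.*

*Proof.* Say that a set *cuts* a cube if both the set and its complement meet the cube. A convex subset of a cube cuts at most $C_dK^{d-1}$ of its $K^d$ subcubes. This follows from the standard bound on the volume of a neighborhood of a convex boundary.

Let $V$ be occupied and of generation $l<L$. Divide it into $J^d$ intermediate cubes, and choose one *reference* candidate of $\mathcal G$ in each occupied one. Let $H_V$ be the convex hull of the reference locations.

Call an occupied child of $V$ *exceptional* if it is not contained in $H_V$. The intermediate cube containing such a child is cut by $H_V$. Exceptional children therefore fill at most a fraction $C_d/J$ of $V$.

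Let $t_V$ be the largest level in $\mathcal G(V)$, and define the convex set
$$A_x=\{f\in V:g(f,x)\le t_V\}.$$
Take an occupied, nonexceptional child $U$, a candidate $\zeta=(t,f)\in\mathcal G(U)$, and $x\in T(U)\setminus S_\zeta$. Then $A_x$ meets $U$, and there are two cases.

- If $f\in A_x$, then $t<g(f,x)\le t_V$. By the definition of $\mathcal G$, the set of such $x$ has $P_{h_V}$-probability at most $2\eta+CK^{-l}\le CK^{-l}$.
- If $f\notin A_x$, then $A_x$ cuts $U$. Since $f\in H_V$, some reference location lies outside $A_x$, so $x$ rejects that reference candidate. Thus $x$ belongs to $W_V=\bigcup_{\zeta'}\{T(V)\setminus S_{\zeta'}\}$, where the union is over the reference candidates. This set has probability at most $J^de(V)$.

Changing $P_{h_U}$ to $P_{h_V}$ costs at most $CK^{-l}$. Hence
$$
e(U)\le CK^{-l}+P_{h_V}\{x\in W_V:\ A_x\text{ cuts }U\}.
$$
Summing over the occupied, nonexceptional children gives
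$$
K^{-d}\sum_Ue(U)\le CK^{-l}+CJ^de(V)/K .
$$
Let $\bar e_l$ be $K^{-ld}$ times the sum of $e(V)$ over the occupied cubes of generation $l$ that are not exceptional and have no exceptional ancestor. Then $\bar e_0\le1$ and
$$\bar e_{l+1}\le CK^{-l}+CJ^d\bar e_l/K .$$
Induction gives $\bar e_L\le C_{J,L}K\eta$. By Markov's inequality, the leaves in this sum with $e(U)>K^2\eta$ form a fraction $O(1/K)$ of all leaves. The exceptional cubes of all generations cover a fraction at most $C_dL/J$. ∎

### C.3 The estimator is insensitive to one direction

Fix an occupied leaf $U$ with $e(U)\le K^2\eta$. Add a dummy candidate $\dagger$, placed last in the order, with $S_\dagger=T(U)$.

Let $\widetilde\zeta$ be the first candidate that lies in $\mathcal G(U)$, has the form $\zeta(I)$ for a small $I$, and is accepted by at least $k$ subsets. If there is none, put $\widetilde\zeta=\dagger$. By Lemma 5(i), $\widetilde\zeta=\widehat\zeta$ whenever $\widehat\zeta\in\mathcal G(U)$.

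Since $d\ge2$, there is a unit vector $v$ orthogonal to $\nabla_hP_h(S_\dagger)|_{h=h_U}$.

**Lemma 7.** *For $|h-h_U|\le\sqrt d\,r$ and every measurable set $A$ of candidates,*
$$|\partial_v\mathbb P_h(\widetilde\zeta\in A)|\le C\sqrt{ma}\,(\log m)^2 .$$

*Proof.* Write $\sigma=\partial_v\log p_h$ and $q_\zeta=P_h(S_\zeta)$. For large $m$ and all $\zeta\in\mathcal G(U)\cup\{\dagger\}$,
$$
S_\zeta\subset S_\dagger,\qquad P_h(S_\dagger\setminus S_\zeta)\le a,\qquad\tfrac14\le q_\zeta\le\tfrac34 .
$$
Truncating the score at $C\log m$ shows that, for any event $G$,
$$
\mathbb E\big[|\sigma(\mathbb X)|\mathbf 1_G\big]\le C\{\mathbb P(G)\log m+1/m\}.\tag{13}
$$
Since $|\partial_vP_h(S_\dagger)|\le Cr$, it follows that $\dot q_\zeta=\partial_vP_h(S_\zeta)$ satisfies $|\dot q_\zeta|\le Ca\log m$.

The conditional mean of the score, given acceptance or rejection of $\zeta$, is
$$
\bar\sigma_\zeta(x)=\frac{\dot q_\zeta}{q_\zeta(1-q_\zeta)}\{\mathbf 1_{S_\zeta}(x)-q_\zeta\}.
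$$
The derivative to be bounded is $\mathbb E_h[\mathbf 1\{\widetilde\zeta\in A\}\sum_j\sigma(\mathbb X_j)]$. Split $\sigma$ into $\bar\sigma_{\widetilde\zeta}$ and $\sigma-\bar\sigma_{\widetilde\zeta}$. By Lemma 5(ii), the first part contributes at most
$$
Ca\log m\cdot\mathbb E_h|\mathsf N(S_{\widetilde\zeta})-mq_{\widetilde\zeta}|\le Ca\sqrt m(\log m)^{3/2}.
$$

For the second part, let $\mathcal C_j$ consist of $\dagger$ and the candidates $\zeta(I)\in\mathcal G(U)$ with $I$ small and $j\notin I$. Call $j$ *essential* if $\widetilde\zeta\notin\mathcal C_j$. At most $2d+2$ indices are essential. Together they contribute at most $C\,\mathbb E_h(1+\max_j|\sigma(\mathbb X_j)|)\le C\log m$.

Now fix $j$ and condition on the other subsets, which fixes $\mathcal C_j$. Let $\zeta_x$ be the value of $\widetilde\zeta$ when $\mathbb X_j=x$. Write $x\sim_\zeta x'$ if $x$ and $x'$ both accept or both reject $\zeta$, and let $[x]_\zeta$ be the class of $x$. For $\zeta\in\mathcal C_j$,
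$$
\int_{\{\zeta_x=\zeta\}}(\sigma-\bar\sigma_\zeta)\,dP_h
=\iint\mathbf 1\{\zeta_x=\zeta,\ x\sim_\zeta x'\}\,\frac{\sigma(x)-\sigma(x')}{P_h([x]_\zeta)}\,dP_h(x)\,dP_h(x').
$$
The part of the double integral with $\zeta_{x'}=\zeta$ vanishes by antisymmetry. Define
$$G_j=\{\zeta_x\ne\zeta_{x'},\ x\sim_{\zeta_x}x'\},$$
where $x$ and $x'$ are independent with law $P_h$. Sum over $\zeta\in\mathcal C_j\cap A$ and over $j$, and apply (13). The inessential indices contribute at most
$$
C\log m\sum_j\mathbb P(G_j)+C.\tag{14}
$$

It remains to bound these probabilities. Put
$$
D_j=\big\{\mathbf 1_{S_{\zeta_x}}(x)-\mathbf 1_{S_{\zeta_x}}(x')\big\}+\big\{\mathbf 1_{S_{\zeta_{x'}}}(x')-\mathbf 1_{S_{\zeta_{x'}}}(x)\big\}.
$$
Suppose that $j$ is inessential for both $x$ and $x'$. If $\zeta_x=\zeta_{x'}$, then $D_j=0$.

Otherwise, the earlier of the two candidates is available in both samples but has a majority in only one. The value that selects it must accept it, and the other value must reject it. The corresponding bracket in $D_j$ therefore equals $1$, so $D_j\ge0$. On $G_j$ the first bracket is $0$, so the second equals $1$.

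Thus $\mathbf 1_{G_j}\le D_j$ when $j$ is inessential in both samples. In all cases $\mathbf 1_{G_j}\le D_j+3$. Taking expectations and summing over $j$,
$$
\sum_j\mathbb P(G_j)\le2\,\mathbb E_h\{\mathsf N(S_{\widetilde\zeta})-mq_{\widetilde\zeta}\}+6(2d+2).
$$
The set $S_\dagger$ is nonrandom, so $\mathbb E_h\mathsf N(S_\dagger)=mq_\dagger$. Subtract this identity and apply Lemma 5(ii) with $\alpha=a$. Take $A_I=S_\dagger\setminus S_{\zeta(I)}$ if $\zeta(I)\in\mathcal G(U)$, and $A_I=\emptyset$ otherwise. We obtain
$$
\sum_j\mathbb P(G_j)\le C(\sqrt{ma\log m}+\log m).
$$
Insert this in (14) and use $1/m\le a\le1$. ∎

### C.4 Completion of the proof

The points within $\delta$ of the boundary of a leaf form a fraction $O(\delta/r)=o(1)$ of the cube. For every other $h$ in a leaf $U$, (12) shows that $|\widehat f-h|\le\delta$ implies $\widehat\zeta\in\mathcal G(U)$, outside an event of probability $o(1)$. In particular, unoccupied leaves contribute $o(1)$ to the average.

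Let $U$ be occupied with $e(U)\le K^2\eta$. Let $E(h)$ be the event that $\widetilde\zeta\ne\dagger$ and that its location is within $\delta$ of $h$. Write $h=z+sv$ with $z-h_U\perp v$. Lemma 7 and (11) give
$$
\mathbb P_h\{E(h)\}\le\mathbb P_z\{E(z+sv)\}+Cr\sqrt{ma}(\log m)^2=\mathbb P_z\{E(z+sv)\}+o(1).
$$
For each outcome, the set of $s$ for which $E(z+sv)$ occurs has length at most $2\delta$. The average over $U$ is therefore $O(\delta/r)+o(1)=o(1)$, uniformly over such leaves.

By Lemma 6,
$$
\limsup_{m\to\infty}\ \operatorname{Ave}_h\,\mathbb P_h(|\widehat f-h|\le\delta)\le C_dL/J .
$$
Since $J$ is arbitrary, the limit is zero. ∎
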